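# The Elastic Sketch Error Bound From One Random Packet per Array

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Elastic sketch of Yang *et al.* places a hash table, the heavy part, in front of a Count-Min sketch, the light part. Its main theorem concerns the basic version with $\lceil\ln(1/\delta)\rceil$ arrays of $\lceil e/\epsilon\rceil$ counters. With probability at least $1-\delta$, a given flow is over-estimated by at most $\epsilon$ times the number of packets in the light part. We give a self-contained proof under the usual assumptions: a fixed nonempty stream, and universal hash functions chosen independently of each other and of the heavy part. The proof draws one packet per array and bounds a single probability in two ways. With pairwise independent hashing, the same argument bounds the error of compressed Count-Min sketches. For Maximum Compression it yields a corrected bound; we show that the published one is false in general.**

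***Index Terms*— Elastic sketch, Count-Min sketch, error bounds, double counting, compression.**

## I. Introduction

Sketches let a network device estimate flow sizes with far fewer counters than there are flows. Their error comes from flows that share counters. The Elastic sketch [1] reduces this error by keeping many packets out of the shared counters. Its accuracy guarantee [1, Thm. 4], which we take as the main theorem of that paper, says that only the remaining packets enter the error bound.

The proof in [1] splits the stream in two and cites the Count-Min (CM) theorem [2], which supplies all of the probability. That theorem is proved one array at a time. The error is written as a weighted sum of indicator variables, its expectation is bounded, Markov's inequality is applied, and the resulting failure probabilities are multiplied.

We replace these four steps by one experiment: *draw one packet for each array, and ask whether every drawn packet collides with the queried flow*. For fixed packets this is unlikely. For hash functions that produce a large error it is much more likely. Hence such hash functions are rare.

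Our results are the following.

- We prove [1, Thm. 4] with its original constants, under the hashing assumptions needed for its appeal to [2]. No earlier result is used (Section IV-A).
- For pairwise independent hashing, the same experiment recovers the bound for Sum Compression. It gives a strictly smaller bound for Maximum Compression, for any flow present in the stream and any rate $z\ge2$ (Section IV-B).
- We show that the formula for Maximum Compression in [1, Thm. 6] is false as stated, even for fully random hashing. Our bound replaces it.

## II. Background and Related Work

### A. Existing Proofs

The simplest earlier proof of the full theorem that we know is the reduction in [1] followed by the argument of Cormode and Muthukrishnan [2]. The latter is also the proof given in lecture notes such as [3].

Estan and Varghese [4] analyze multistage filters by a pigeonhole argument: few counters can be overloaded, so the queried flow is unlikely to land on one. This requires the position of the queried flow to be independent of all the other flows jointly. Pairwise independence does not guarantee that.

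Ben Mazziane *et al.* [5] recently analyzed the Elastic sketch on random stationary streams with fully random hashing. For fixed streams they refer to [1, Thm. 4].

### B. Related Techniques

Sampling a random position of a stream is familiar from Alon, Matias and Szegedy [6]. Here it appears only in the analysis. Evaluating a probability in two orders is classical double counting, and it also underlies Markov's inequality. In a related vein, Larsen, Pagh and Tětek [7] bound higher moments of the median estimate of a Count sketch through lower moments of one array. The fact that folding a CM sketch gives a narrower CM sketch appears in [8]. The data structure and the compression methods below are those of [1].

## III. The Elastic Sketch

### A. Basic Version

**Data structure:** The heavy part is a table of buckets addressed by a hash function $h$. A nonempty bucket holds a flow ID, two counts $vote^+$ and $vote^-$, and a flag. We say that the bucket *keeps* the packets counted by $vote^+$.

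The light part has $d$ arrays $A_1,\dots,A_d$ of $w$ counters, initially zero, with hash functions $g_1,\dots,g_d$. To make a packet of flow $x$ *light* is to add one to $A_r[g_r(x)]$ for every $r$.

**Insertion:** A packet of flow $x$ goes to bucket $h(x)$. If another flow occupies the bucket, $vote^-$ is first increased by one. Let $\lambda$ be a fixed threshold.

*Case 1:* An empty bucket takes the ID $x$ and keeps the packet, with $vote^+=1$, $vote^-=0$ and a false flag.

*Case 2:* A bucket with ID $x$ keeps the packet, so $vote^+$ grows by one.

*Case 3:* If the ID differs and $vote^-<\lambda\cdot vote^+$, the new packet is made light.

*Case 4:* Otherwise, all packets kept by the bucket are made light. The bucket takes the ID $x$ and keeps only the new packet, with $vote^+=vote^-=1$ and a true flag.

Thus each packet is either kept under its own flow ID or light, and never both.

**Query:** The estimate $\hat f_i$ is the number of kept packets of flow $i$ plus $\min_r A_r[g_r(i)]$. The second term is omitted if $i$ occupies a bucket whose flag is false.

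### B. Assumptions

The stream is fixed and has $N\ge1$ packets. Of these, $f_i$ belong to flow $i$ and $L$ are light at query time. In the notation of [1], $N=\|\mathbf f\|_1$ and $L=\|\mathbf f_l\|_1$. As in the analysis there, counters do not overflow.

The functions $g_1,\dots,g_d$ are independent and *universal*, meaning that $\Pr\{g_r(x)=g_r(y)\}\le1/w$ for $x\ne y$. The pairwise independent functions of [2] have this property. The function $h$ is arbitrary and fixed. By conditioning, this also covers a random $h$ independent of $(g_1,\dots,g_d)$.

## IV. Formal Analysis

### A. Accuracy of the Elastic Sketch

**Theorem 1** ([1, Thm. 4]): *Let $\epsilon>0$, $0<\delta<1$, $w=\lceil e/\epsilon\rceil$ and $d=\lceil\ln(1/\delta)\rceil$. Under the assumptions of Section III-B, each fixed flow $i$ satisfies*

$$\hat f_i\le f_i+\epsilon L<f_i+\epsilon N$$

*with probability at least $1-\delta$.*

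*Proof:* No decision in Cases 1–4 reads the light part, so the set of light packets does not depend on $g_1,\dots,g_d$. A bucket that has been filled always keeps a packet, so $L<N$.

Call a light packet an *intruder in array $r$* if its flow $x$ satisfies $x\ne i$ and $g_r(x)=g_r(i)$. The counter $A_r[g_r(i)]$ counts these intruders and the light packets of $i$. The query adds at most this counter to the number of kept packets of $i$. Hence

$$\text{every array has at least }\hat f_i-f_i\text{ intruders.}\tag{1}$$

This settles the case $L=0$. For $L>0$, let $F$ be the event $\hat f_i\ge f_i+\epsilon L$. Draw light packets $p_1,\dots,p_d$ uniformly, independently of each other and of the hash functions. Let $W$ be the event that $p_r$ is an intruder in array $r$ for every $r$.

- *Fix the hash functions.* If $F$ holds, then by (1) each draw finds an intruder with probability at least $\epsilon$.
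- *Fix the packets.* If one belongs to flow $i$, then $W$ is impossible. Otherwise $W$ requires one specified collision from each $g_r$, and each has probability at most $1/w$.

The draws are independent, and so are the hash functions. Therefore

$$\epsilon^d\Pr\{F\}\le\Pr\{W\}\le w^{-d},\tag{2}$$

and $\Pr\{F\}\le(\epsilon w)^{-d}\le e^{-d}\le\delta$. □

**Comparison with the earlier proof:** Observation (1) replaces the reordering lemma and the decomposition into sub-streams [1, Lemma 3 and Def. 1]. The two bullets replace the entire proof of the CM theorem. They involve no sum over flows, no expectation and no tail inequality, and the sizes of the other flows never appear.

The earlier proof is itself short, so the saving is a few steps. In conventional terms, (2) amounts to Markov's inequality for the *product* of the $d$ intruder counts, with the experiment doing the work of both the expectation and the inequality. We claim a more direct route, not a new probabilistic principle.

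### B. Accuracy After Compression

Consider a CM sketch with $d$ arrays of $zw$ counters. It records a fixed stream of $N\ge1$ packets, $n_j$ of which belong to flow $j$. In this subsection the $g_r$ are independent of each other, and each is *pairwise independent*: its values on two distinct IDs are independent and uniform.

Counters of one array whose indices agree modulo $w$ form a *group*. Sum Compression (SC) replaces each group by its sum, and Maximum Compression (MC) replaces it by its maximum. A query returns the smallest of the $d$ values obtained from the groups of flow $j$.

*1) Sum Compression and One-Sided Error:* We first recover [1, Thms. 5 and 10].

**Theorem 2:** *For every choice of hash functions, $n_j\le\hat n_j^{MC}\le\hat n_j^{SC}$. Under the assumptions above, for every $\epsilon>0$,*

$$\Pr\{\hat n_j^{SC}\ge n_j+\epsilon N\}\le(\epsilon w)^{-d}.$$

*Proof:* In each array, the maximum of the group of $j$ is at least the counter of $j$, and hence at least $n_j$. It is also at most the sum of the group.

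The group sums form a CM sketch with the universal hash functions $g_r\bmod w$. So (1) and (2) apply, with all $N$ packets light. □

*2) Maximum Compression:* Here another counter of the group causes an error of $\epsilon N$ only if it holds at least $n_j+\epsilon N$ packets. We account for this by adding a coin toss to the experiment.

**Theorem 3:** *Under the same assumptions, let $\epsilon>0$ and $\theta=\epsilon N/(n_j+\epsilon N)$. Then*

$$\Pr\{\hat n_j^{MC}\ge n_j+\epsilon N\}\le\left(\frac{1+(z-1)\theta}{\epsilon zw}\right)^d.\tag{3}$$

*Proof:* Let $F$ be the event on the left. Independently for each array, draw a uniform packet and toss a coin that shows heads with probability $\theta$. Say that the array *scores* if the packet is not of flow $j$ and one of the following holds:

- it lies in the counter of $j$;
- it lies in another counter of the same group, and the coin shows heads.

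Fix hash functions for which $F$ holds. In each array, either the counter of $j$ holds at least $\epsilon N$ packets of other flows, or another counter of its group holds at least $n_j+\epsilon N=\epsilon N/\theta$ such packets. In both cases the array scores with probability at least $\epsilon$.

Fix the packets instead. Then each array scores with probability at most $(1+(z-1)\theta)/(zw)$. Under either conditioning the arrays score independently, so

$$\epsilon^d\Pr\{F\}\le\Pr\{\text{all arrays score}\}\le\left(\frac{1+(z-1)\theta}{zw}\right)^d.\qquad\square$$

If $z\ge2$ and $n_j\ge1$, then $\theta<1$ and the bound (3) is strictly below $(\epsilon w)^{-d}$. This gives the conclusion of [1, Thm. 7]: MC has a smaller error bound than the standard one for a CM sketch of the same final size.

*3) Comparison With the Published Bound:* Put $a=1/(\epsilon zw)$ and $b=N/(zw(n_j+\epsilon N))$. Our bound is $(a+(z-1)b)^d$, whereas [1, Thm. 6] asserts

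$$\Pr\{\hat n_j^{MC}\ge n_j+\epsilon N\}\le\left(1-(1-a)(1-b)^{z-1}\right)^d.\tag{4}$$

The derivation [1, Eq. (13)] treats the counters of one array as independent, which they are not. The next theorem shows that no other argument can establish (4) in general.

**Theorem 4:** *Let $d\ge1$ and $z\ge2$, let $k$ be a positive odd integer, and let $w>k$. There are a stream, a flow $j$ and an $\epsilon\in(0,1/k)$ such that (4) fails for some pairwise independent hash family. If $z>k$, it also fails for fully random hashing.*

*Proof:* Give flow $j$ one packet, and give each of $k$ other flows $s+1$ packets, where $s\ge1$. Thus $N=k(s+1)+1$. Set $\epsilon=s/N<1/k$.

The event in (4) occurs exactly when $j$ shares its group with another flow in every array. Its probability therefore does not depend on $s$. As $s\to\infty$, both $a$ and $b$ tend to $k/(zw)$, so the right side of (4) tends to $q^d$, where

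$$q=1-\left(1-\frac{k}{zw}\right)^z.$$

It suffices to show that, in one array, $j$ shares its group with probability greater than $q$.

*Pairwise independent hashing.* With probability $k/w$, split the $k+1$ flows into blocks of two by a uniformly random perfect matching. Otherwise, make each flow its own block. Assign distinct groups to the blocks uniformly at random. Give each flow an independent uniform position within its group, and hash all other IDs independently and uniformly.

Two given flows of the stream share a block with probability $(k/w)(1/k)=1/w$. By symmetry, they receive each ordered pair of groups with probability $1/w^2$, so the family is pairwise independent. Flow $j$ shares its group with probability $k/w$. This exceeds $q$, because $(1-k/(zw))^z>1-k/w$ by Bernoulli's inequality.

*Fully random hashing.* Flow $j$ shares its group with probability $1-(1-1/w)^k$. If $z>k$, Bernoulli's inequality gives $(1-k/(zw))^{z/k}>1-1/w$. So this probability also exceeds $q$. □

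**Example:** Take $d=1$, $z=w=2$ and $\epsilon=0.98$, with two flows of sizes 1 and 99. For the small flow, the event in (4) has probability $1/2$. The right side of (4) is about $0.443$, and that of (3) is about $0.508$.

In the pairwise independent construction, the right side of (3) tends to the true probability $(k/w)^d$ as $s\to\infty$. Thus (3) cannot be improved by any constant factor under its assumptions. We do not decide whether (4) holds for fully random hashing when $z\le1/\epsilon$.

## V. Conclusion

For a fixed stream and independent universal hash functions, the error bound of the basic Elastic sketch follows from drawing one light packet per array and bounding one probability in two ways. With pairwise independent hashing, the same experiment handles both compression methods. It confirms the advantage of Maximum Compression claimed in [1], with (3) in place of the published formula.

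## References

[1] T. Yang, J. Jiang, P. Liu, Q. Huang, J. Gong, Y. Zhou, R. Miao, X. Li, and S. Uhlig, "Adaptive measurements using one Elastic sketch," *IEEE/ACM Trans. Netw.*, 2019, doi: 10.1109/TNET.2019.2943939.

[2] G. Cormode and S. Muthukrishnan, "An improved data stream summary: The count-min sketch and its applications," *J. Algorithms*, vol. 55, no. 1, pp. 58–75, 2005.

[3] J. Aspnes, "Notes on randomized algorithms," arXiv:2003.01902.

[4] C. Estan and G. Varghese, "New directions in traffic measurement and accounting: Focusing on the elephants, ignoring the mice," *ACM Trans. Comput. Syst.*, vol. 21, no. 3, pp. 270–313, 2003.

[5] Y. Ben Mazziane, V. Kumar B. R., and O. Marfoq, "Elastic Sketch under random stationary streams: Limiting behavior and near-optimal configuration," arXiv:2603.16786, 2026.

[6] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Comput. Syst. Sci.*, vol. 58, no. 1, pp. 137–147, 1999.

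[7] K. G. Larsen, R. Pagh, and J. Tětek, "CountSketches, feature hashing and the median of three," arXiv:2102.02193, 2021.

[8] S. Matusevych, A. Smola, and A. Ahmed, "Hokusai – Sketching streams in real time," arXiv:1210.4891, 2012.
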